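# A short proof of weak convergence of the tail empirical process for mixing sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a proof without chaining of Rootzén's functional limit theorem for the tail empirical process of a stationary sequence. As in the original, the marginal distribution is continuous and has a generalized Pareto tail limit, and we assume (i) a moment bound for clusters of extremes, (ii) absolute regularity at a rate matched to the block lengths, and (iii) convergence of block covariances. The process then converges in $D$ to a continuous Gaussian process with the limiting covariance if and only if the number of exceedances in a block satisfies a Lindeberg condition. That condition follows from Rootzén's bound on the block length. It also follows from his moment bound of order $p>2$, provided the bound covers the whole tail. The original proof uses this proviso, the original statement omits it, and an example shows that it cannot be dropped. One further lemma replaces absolute regularity by strong mixing at the same rate.

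*MSC:* primary 60G70; secondary 60F17; 62G32

*Keywords:* Extremes; Tail empirical process; Maximal inequality; Absolute regularity; Strong mixing

## 1. Introduction

This paper gives an elementary proof of the main results of Rootzén [12]. Those results underlie much of the asymptotic theory of estimators computed from the largest values of a time series.

Let $\{\xi_i\}$ be a stationary sequence with continuous distribution function $F$, and put $\bar F=1-F$. For levels $u_n$ and scales $\sigma_n>0$, write $v_n=\bar F(u_n)$ and assume that

$$
T_n(x)=\frac{\bar F(u_n+x\sigma_n)}{v_n}\to T(x)=\Big(1+\gamma\frac x\sigma\Big)_+^{-1/\gamma},\qquad x\ge0. \tag{1.1}
$$

Here $\sigma>0$, $\gamma$ is real, and $T(x)=\mathrm e^{-x/\sigma}$ if $\gamma=0$. Let $x_T=\sup\{x:T(x)>0\}$. The tail empirical process is

$$
e_n(x)=\frac1{\sqrt{nv_n}}\sum_{i=1}^n\big(1_{\{\xi_i>u_n+x\sigma_n\}}-v_nT_n(x)\big),
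$$

viewed as an element of $D([0,x_T))$ with the Skorokhod $J_1$-topology.

The hard part of a limit theorem for $e_n$ is tightness. Even when blocks of observations have been made independent, each block contributes a whole cluster of dependent jumps. We move all the mass of a cluster to one of its points, chosen at random. By Jensen's inequality this can only increase the moments of the supremum. Each block now makes a single jump, so after symmetrization and sorting the process is a random walk, and Doob's inequality applies. Single jumps can also be exchanged for independent copies, one at a time, under strong mixing alone. Thus the additional conditions imposed in [12] for strong mixing are not needed.

Earlier proofs of tightness rely on chaining. In [12] it enters through Billingsley's fluctuation inequality. Drees [6] treats weighted versions. Drees and Rootzén [8, Example 3.8] derive the absolutely regular case from a general theory of cluster functionals, which rests on the entropy theorems of [14, Section 2.11]; see also [7,10]. A recent chaining result for ordinary empirical processes under geometric strong mixing is [4].

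The closest precedent for our method comes from the study of branching processes. Ahmed, Foo and Leder [1, Lemma 14] use the single-jump representation, symmetrization and Doob's inequality to prove a maximal inequality for independent increasing processes. Lemma 4.1 below is a case of their result, and we include its short proof. The application to tail processes, the comparison under strong mixing in Lemma 4.3, and the example in the appendix appear to be new.

Section 2 states the theorems and Section 3 relates their conditions to those of [12]. The proofs are in Section 4, and Section 5 compares them with earlier ones. The appendix shows that for $p>2$ the statements printed in [12] need a correction at the right endpoint.

## 2. The convergence theorems

For $\sigma$-algebras $\mathcal A$ and $\mathcal B$ put

$$
\beta(\mathcal A,\mathcal B)=E\sup_{B\in\mathcal B}|P(B|\mathcal A)-P(B)|,\qquad
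\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,\,B\in\mathcal B}|P(AB)-P(A)P(B)|.
$$

Let $\mathcal B_{n,i}^j$ be generated by $\xi_h1_{\{\xi_h>u_n\}}$, $i\le h\le j$. Set $\beta_n(k)=\sup_l\beta(\mathcal B_{n,1}^l,\mathcal B_{n,l+k+1}^n)$, and define $\alpha_n(k)$ in the same way. Then $\alpha_n(k)$ is at most $\beta_n(k)$, and at most the usual strong mixing coefficient $\alpha(k)$ of $\{\xi_i\}$.

The levels and the block lengths $\ell_n\le r_n\le n$ are to satisfy

$$
v_n\to0,\qquad nv_n\to\infty,\qquad \ell_n=o(r_n),\qquad r_n=o(n). \tag{2.1}
$$

Write

$$
N_n(x,y)=\sum_{i=1}^{r_n}1_{\{u_n+x\sigma_n<\xi_i\le u_n+y\sigma_n\}},\qquad N_n=N_n(0,\infty).
$$

The following four conditions are those of [12].

**C1** For some $p\ge2$ and each $\theta<x_T$ there is a constant $c=c(\theta)$ such that
$$E\{N_n(x,y)^p\mid N_n(x,y)\ne0\}\le c,\qquad 0\le x<y\le\theta.$$

**C2** $\beta_n(\ell_n)\,n/r_n\to0$.

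**C3** $(r_nv_n)^{-1}\operatorname{Cov}(N_n(x,\infty),N_n(y,\infty))\to r(x,y)$ for $x,y\in[0,x_T)$ and some function $r$.

**C4** $r_n=o((nv_n)^\nu)$ for some $\nu<1/2$.

We also use the Lindeberg condition (cf. (D2′) of [8])

**L** $E\{N_n^2\,1_{\{N_n>\epsilon\sqrt{nv_n}\}}\}=o(r_nv_n)$ for every $\epsilon>0$.

**Theorem 2.1.** *Assume* (1.1), (2.1) *and* C1–C3. *Then*

$$
e_n\xrightarrow{d}e\quad\text{in }D([0,x_T)), \tag{2.2}
$$

*with $e$ a continuous centered Gaussian process with covariance $r(x,y)$, if and only if* L *holds. In particular,* (2.2) *holds in each of the following cases:*

(a) C4 *is satisfied;*

(b) *$p>2$ and the bound in* C1 *also holds for $(x,y)=(0,\infty)$.*

**Theorem 2.2.** *Theorem* 2.1 *remains true if* C2 *is weakened to*

$$
\alpha_n(\ell_n)\,n/r_n\to0. \tag{2.3}
$$

## 3. Comments on the conditions

(i) *The case $p=2$.* Here [12, Theorem 2.1] assumes C1–C4, and so is case (a).

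(ii) *The case $p>2$.* As printed, [12, Theorem 2.1] assumes C1–C3, with C1 required only for $y\le\theta<x_T$. However, the verification of the Lindeberg condition there (proof of Theorem 5.1(ii)) applies the moment bound to all exceedances of a level, that is, with $y=\infty$. With that reading the theorem is case (b). Without it the statement is false, as the appendix shows. Since L is necessary, Theorem 2.1 covers every instance in which the printed assertion is true.

(iii) *Strong mixing.* Theorem 2.2 of [12] assumes C1 with $p>2$, C3 and $\alpha(\ell_n)n/r_n\to0$. Its conditions D1 and D2 add a bound on covariances between blocks, a polynomial rate for $\alpha(k)$, and a polynomial bound on $n/r_n$ in terms of $nv_n$. Theorem 2.2 above needs none of these three additions. Comment (ii) applies to this case as well.

## 4. Proofs

Besides Doob's inequality and the Lindeberg–Feller theorem, we use three standard facts.

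**F1** [15]. If $X,Y$ are real and bounded by 1, then $|\operatorname{Cov}(X,Y)|\le4\alpha(\sigma(X),\sigma(Y))$. Hence, if $\alpha(\sigma(V_1,\dots,V_{j-1}),\sigma(V_j))\le\alpha$ for $j\le k$, the characteristic function of $V_1+\dots+V_k$ is within $16k\alpha$ of the product of those of the $V_j$.

**F2** [9]. If random elements satisfy $\beta(\sigma(V_1,\dots,V_{j-1}),\sigma(V_j))\le\beta$ for $j\le k$, their joint law and the product of their marginal laws differ by at most $k\beta$ on any event.

**F3** [2, Theorems 15.1 and 15.5; 16]. Suppose the finite-dimensional distributions of $e_n$ converge and, for all $\theta<x_T$ and $\lambda>0$,

$$
\lim_{\delta\to0}\limsup_{n\to\infty}P\Big(\sup_{z,z'\in[0,\theta],\ |z-z'|\le\delta}|e_n(z)-e_n(z')|>\lambda\Big)=0. \tag{4.1}
$$

Then $e_n$ converges in $D([0,x_T))$ to a continuous process.

We begin with the reduction to single jumps. Let $\nu_1,\dots,\nu_k$ be random measures on $I=(x,y]$ with total masses $W_j\le1$, and put $s=\sum_jEW_j^2$. Draw a point $Y_j$ from $\nu_j/W_j$, using a fresh independent uniform variable for each $j$, and take $Y_j=y$ if $W_j=0$. For $z\in I$ define

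$$
Z(z)=\sum_j\big(\nu_j(x,z]-E\nu_j(x,z]\big),\qquad
Z^*(z)=\sum_j\big(W_j1_{\{Y_j\le z\}}-E\nu_j(x,z]\big).
$$

By construction,

$$
Z(z)=E\{Z^*(z)\mid\nu_1,\dots,\nu_k\}. \tag{4.2}
$$

Let $Z'$ be defined like $Z^*$, but from pairs $(W_j',Y_j')\overset d=(W_j,Y_j)$ that are independent of each other and of everything else. We write $\|\cdot\|$ for the supremum norm.

**Lemma 4.1** (cf. [1]). *We have $E\|Z'\|^4\le152\,(s^2+\sum_jEW_j^4)$. If the $\nu_j$ are independent, the same bound holds for $E\|Z\|^4$.*

**Proof.** Subtracting an independent copy from the centered process $Z'$ can only increase $E\|Z'\|^4$. The summands are then symmetric and may be multiplied by independent random signs $\varepsilon_j$. The triangle inequality gives

$$
E\|Z'\|^4\le16\,E\sup_z\Big|\sum_j\varepsilon_jW_j'1_{\{Y_j'\le z\}}\Big|^4 .
$$

Condition on the pairs and list them in increasing order of $Y_j'$. The sums on the right are now partial sums of the independent centered variables $\varepsilon_jW_j'$. By Doob's inequality, the conditional expectation of the supremum is at most

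$$
(4/3)^4E_\varepsilon\Big(\sum_j\varepsilon_jW_j'\Big)^4\le3(4/3)^4\Big(\sum_jW_j'^2\Big)^2 .
$$

By independence, $E(\sum_jW_j'^2)^2\le s^2+\sum_jEW_j^4$, which proves the first claim. If the $\nu_j$ are independent, then $Z^*\overset d=Z'$, and the second claim follows from (4.2) and Jensen's inequality. □

Now let $m=\lfloor n/r_n\rfloor$. Cut $\{1,\dots,n\}$ into $m$ consecutive blocks of length $r_n$ and a shorter, possibly empty, block numbered $m+1$. Let $\mu_j$ put mass $(nv_n)^{-1/2}$ at $(\xi_i-u_n)/\sigma_n$ for each $i$ in block $j$ with $\xi_i>u_n$, and let $M_j$ be its total mass. Then

$$
e_n(x)=\sum_{j=1}^{m+1}(\mu_j-E\mu_j)(x,\infty).
$$

Since counts are integers, C1 gives, for $0\le x<y\le\theta$,

$$
EN_n(x,y)^2\le cP(N_n(x,y)\ne0)\le c\,EN_n(x,y)=c\,r_nv_n(T_n(x)-T_n(y)).
$$

In particular $EN_n(0,\theta)\le c$ by the Cauchy–Schwarz inequality. Thus $r_nv_n=O(1)$, and C3 yields $EN_n^2=O(r_nv_n)$. The last block is distributed as a part of the first, so

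$$
\limsup_n\sum_jE\{\mu_j(x,y]^2\}\le c\,(T(x)-T(y)),\qquad \sum_jEM_j^2=O(1). \tag{4.3}
$$

For the same reason, L is equivalent to

$$
\sum_jE\{M_j^21_{\{M_j>\epsilon\}}\}\to0\quad\text{for every }\epsilon>0. \tag{4.4}
$$

The next lemma is the usual argument with big and small blocks. The estimate for the small blocks is credited in [12] to Drees.

**Lemma 4.2.** *Assume* (1.1), (2.1), (2.3), C1 *and* C3. *The finite-dimensional distributions of $e_n$ converge to centered normal laws with covariance $r$ if and only if* L *holds.*

**Proof.** Let $f=\sum_lt_l1_{(x_l,\infty)}$ be a finite sum and put $V_j=\int f\,d(\mu_j-E\mu_j)$, so that $\sum_lt_le_n(x_l)=\sum_jV_j$. The term $V_{m+1}$ is negligible, since its variance is at most $\|f\|^2EM_1^2\to0$.

For $j\le m$ write $V_j=V_j'+V_j''$, where $V_j''$ is the centered contribution of the last $\ell_n$ indices of block $j$. A block contains $\lfloor r_n/\ell_n\rfloor$ disjoint stretches of length $\ell_n$, and its squared mass is at least the sum of their squared masses. By stationarity and (4.3),

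$$
m\operatorname{Var}V_1''\le\|f\|^2\,mEM_1^2/\lfloor r_n/\ell_n\rfloor\to0 .
$$

So if the blocks were independent, $\sum V_j''$ would tend to zero in probability. By F1, making the blocks independent changes the characteristic functions of $\sum V_j'$ and of $\sum V_j''$ by at most $16m\alpha_n(\ell_n)\to0$, once $r_n\ge2\ell_n$. Hence $\sum V_j$ has the same limit law, if any, as a sum of $m$ independent copies of $V_1$.

By C3, $m\operatorname{Var}V_1\to\sum_{l,l'}t_lt_{l'}r(x_l,x_{l'})$. Also $|V_1|\le\|f\|(M_1+EM_1)$ and $EM_1\to0$. Thus (4.4) gives the Lindeberg condition for these copies, and sufficiency follows by the Cramér–Wold device.

For necessity take $f=1_{(0,\infty)}$. Feller's converse gives the Lindeberg condition for the copies of $M_1-EM_1$; if $r(0,0)=0$, that condition is trivial. Since $EM_1\to0$, (4.4) follows. □

**Proof of Theorem 2.1.** In case (a), L holds because $N_n\le r_n=o(\sqrt{nv_n})$. In case (b), $EN_n^p\le cr_nv_n$, so the expectation in L is at most $(\epsilon\sqrt{nv_n})^{2-p}cr_nv_n=o(r_nv_n)$. By Lemma 4.2 and F3, it remains to deduce (4.1) from L. Below, $K$ denotes constants that depend only on $\theta$.

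Fix $I=(x,y]\subset(0,\theta]$, and let $\nu_j$ be the restriction of $1_{\{M_j\le1\}}\mu_j$ to $I$. Form the process $Z$ once from the even $j$ and once from the odd $j$. For $z\in I$,

$$
e_n(x)-e_n(z)=Z_{\rm even}(z)+Z_{\rm odd}(z)+R(z),\qquad
E\|R\|\le2\sum_jE\{M_j1_{\{M_j>1\}}\}\to0 .
$$

We have $W_j^4\le\epsilon^2M_j^2+M_j^21_{\{M_j>\epsilon\}}$ for every $\epsilon>0$. So for either parity, (4.3) and (4.4) give

$$
\limsup_n s\le c\,(T(x)-T(y)),\qquad \sum_jEW_j^4\to0. \tag{4.5}
$$

Blocks of equal parity are separated by at least $r_n\ge\ell_n$ indices. By F2, making them independent changes probabilities by at most $m\beta_n(\ell_n)\to0$. Lemma 4.1 and Markov's inequality therefore show that, for either parity and all $\lambda>0$,

$$
\limsup_nP(\|Z\|>\lambda)\le K\lambda^{-4}(T(x)-T(y))^2. \tag{4.6}
$$

The same bound, with a larger $K$, then holds for $\sup_{z\in I}|e_n(z)-e_n(x)|$.

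Partition $(0,\theta]$ into intervals $I$ of equal length $\delta$. The supremum in (4.1) is at most three times the largest of these local suprema. Hence the upper limit in (4.1) is at most

$$
K\lambda^{-4}\sum_I(T(x)-T(y))^2\le K\lambda^{-4}\max_I\,(T(x)-T(y)).
$$

This tends to zero with $\delta$, because $T$ is continuous. □

Absolute regularity was needed only to obtain (4.6). Under strong mixing the following lemma takes the place of F2; its notation is that of Lemma 4.1. The proof uses Lindeberg's replacement method. It leads to a dependence coefficient of the kind studied in [5], which we bound by Khintchine's inequality, an idea of Bradley [3].

**Lemma 4.3.** *Suppose that, for each $j\le k$, the measure $E\nu_j$ has no atoms and $\alpha(\sigma(\nu_1,\dots,\nu_{j-1}),\sigma(\nu_j))\le\alpha$. Then for $\lambda>0$ and $H\ge1$,*

$$
\lambda P(\|Z\|>2\lambda)\le2\lambda^{-3}E\|Z'\|^4+4s/H+80k\alpha\sqrt H .
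$$

**Proof.** For a bounded function $g$ on $I$ put $\Phi(g)=\max(\lambda,\sup g)$. If $0\le w\le1$ and $b\in I$, then

$$
\begin{aligned}
\Phi(g+w1_{[b,y]})&=\max\big\{\Phi(g),\ w+\sup_{z\ge b}g(z)\big\},\\
\Phi(g-w1_{[b,y]})&=\max\big\{\Phi(g)-w,\ \lambda\vee\sup_{z<b}g(z)\big\}.
\end{aligned}
$$

Equivalently,

$$
\Phi(g\pm w1_{[b,y]})=\Phi(g)\pm\int_0^11_{\{w>t,\ b\in J_t^\pm\}}\,dt, \tag{4.7}
$$

where

$$
J_t^+=\{b:\sup_{z\ge b}g(z)\ge\Phi(g)-t\},\qquad
J_t^-=\{b:\lambda\vee\sup_{z<b}g(z)<\Phi(g)-t\}.
$$

Whatever $g$ is, both sets are initial segments of $I$.

Pass from $Z^*$ to $Z'$ by replacing $(W_j,Y_j)$ with $(W_j',Y_j')$ for $j=k,k-1,\dots,1$. At step $j$, the rest of the sum is measurable with respect to the $\sigma$-algebra $\mathcal G$ generated by the original pairs with index below $j$ and the primed pairs with index above $j$. Let

$$
Q_t(J)=P(W_j>t,\ Y_j\in J),
$$

and let $\hat Q_t$ be its regular conditional version given $\mathcal G$. The pair $(W_j',Y_j')$ is independent of $\mathcal G$. So by (4.7), step $j$ changes the expectation of $\Phi$, applied to the process or to its negative, by at most

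$$
\int_0^1E\sup_J|\hat Q_t(J)-Q_t(J)|\,dt, \tag{4.8}
$$

where $J$ ranges over initial segments.

Fix $t>0$ and an integer $q\ge1$. Since $Q_t\le t^{-1}E\nu_j$ has no atoms, $I$ can be cut into $q$ intervals $A_l$ of equal $Q_t$-mass. That mass is at most $EW_j^2/(t^2q)$. Put $d_l=\hat Q_t(A_l)-Q_t(A_l)$. By monotonicity,

$$
\sup_J|\hat Q_t(J)-Q_t(J)|\le\frac{EW_j^2}{t^2q}+\sum_l|d_l|
\le\frac{EW_j^2}{t^2q}+\sqrt{3q}\,E_\varepsilon\Big|\sum_l\varepsilon_ld_l\Big|.
$$

The second step uses Cauchy–Schwarz and Khintchine's inequality $(\sum d_l^2)^{1/2}\le\sqrt3\,E_\varepsilon|\sum\varepsilon_ld_l|$.

For fixed signs, $\sum\varepsilon_ld_l=E(h|\mathcal G)-Eh$, where $h$ is a function of $(W_j,Y_j)$ with $|h|\le1$. The $L^1$-norm of this difference is the covariance of $h$ with the sign of the difference. Integrating out the independent uniform variables and the primed pairs turns it into the covariance of a function of $\nu_j$ and a function of $\nu_1,\dots,\nu_{j-1}$, both bounded by 1. By F1 it is at most $4\alpha$.

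Choose $q=\lceil Ht^{-3/2}\rceil\le2Ht^{-3/2}$ and sum (4.8) over $j$. Since $\Phi$ is convex, (4.2) gives

$$
E\Phi(\pm Z)\le E\Phi(\pm Z^*)\le E\Phi(\pm Z')+\int_0^1\Big(\frac sH\,t^{-1/2}+4k\alpha\sqrt{6H}\,t^{-3/4}\Big)dt .
$$

The integral is at most $2s/H+40k\alpha\sqrt H$. The lemma follows, because

$$
\lambda1_{\{\|Z\|>2\lambda\}}\le\Phi(Z)+\Phi(-Z)-2\lambda,\qquad
\Phi(\pm Z')-\lambda\le\lambda^{-3}\|Z'\|^4 .\qquad\square
$$

**Proof of Theorem 2.2.** Only (4.6) needs a new argument. The measures $E\nu_j$ have no atoms, since $F$ is continuous. Apply Lemma 4.3 to the blocks of one parity, with $k\alpha\le m\alpha_n(\ell_n)\to0$. Bound $E\|Z'\|^4$ by Lemma 4.1 and (4.5). Letting first $n\to\infty$ and then $H\to\infty$ gives (4.6). □

## 5. Epilogue: Comparison with other proofs

We have kept the blocking scheme of [12]. The other ingredients of that proof are a transformation to uniform marginals and back, Rosenthal's inequality, a mesh chosen differently for $p=2$ and $p>2$, the fluctuation inequality [2, Theorem 12.2], interpolation between mesh points, and a central limit theorem from [13]. For strong mixing it also needs a moment inequality from [11] and a balance between four exponents. None of these is used here. Under absolute regularity, tightness comes from Lemma 4.1 on a partition that does not depend on $n$, by the same argument for every $p$.

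The entropy method of [7,8,10] relies on uniform central limit theorems that are themselves proved by chaining. In return it handles multivariate tails and general cluster functionals. Our argument uses the ordering of the real line, and we make no claim about those extensions.

## Appendix. An example where C1–C3 hold for every $p$ but (2.2) fails

The example contains rare long runs at heights that C1 does not reach. They contribute to the variance but, along a subsequence, not to the limit law.

Let $\eta_i$ be standard exponential and $U_i$ uniform on $(0,1)$. For each $j\ge1$ and $t\in\mathbb Z$, let a run of type $j$, covering $t,\dots,t+j-1$, be present with probability $q_j=j^{-2}\mathrm e^{-j^2}$. All these choices are independent. Let $K_i$ be the largest type of a run covering $i$, or 0 if there is none, and put

$$
\xi_i=\max(\eta_i,\ K_i^2+K_i+U_i).
$$

This sequence is stationary and has a continuous marginal distribution. Let $n_k=\lceil k\mathrm e^{k^2}\rceil$, and for $n_k\le n<n_{k+1}$ take

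$$
u_n=k^2,\qquad\sigma_n=1,\qquad r_n=\lceil\mathrm e^{k^2}\rceil,\qquad\ell_n=2k .
$$

For $0\le x\le k$,

$$
\{\xi_i>u_n+x\}=\{\eta_i>k^2+x\}\cup\{K_i\ge k\}. \tag{A.1}
$$

Also $P(K_0\ge k)\le\sum_{j\ge k}jq_j\sim\mathrm e^{-k^2}/k$. Hence $v_n=\mathrm e^{-k^2}(1+O(1/k))$ and $r_nv_n\to1$. Conditions (1.1) and (2.1) hold, with $T(x)=\mathrm e^{-x}$.

*Condition* C1. Let $x<y\le k$. Given the runs, $N_n(x,y)$ is binomial with mean at most 2, by (A.1). For such a variable $B$, conditioning on the position of the first success gives $E(B^p\mid B\ne0)\le E(1+B)^p\le c_p$. Only finitely many $n$ have $k<\theta$, so C1 holds for every $p$.

*Condition* C2. Deleting the runs that cross a gap of length $\ell$ makes the two sides of the gap independent. Such a run exists with probability at most $\sum_{j>\ell}jq_j$. Thus $\beta_n(\ell)$ and $\alpha(\ell)$ are $O(\mathrm e^{-\ell^2})$, uniformly in $n$. Since $n/r_n=O(k\mathrm e^{2k})$, C2 follows.

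*Condition* C3. Let $A(x)$ and $S$ count the $i\le r_n$ with $\eta_i>k^2+x$ and with $K_i\ge k$, respectively. Then $A$ and $S$ are independent, $\operatorname{Cov}(A(x),A(y))\to\mathrm e^{-(x\vee y)}$, and $ES\to0$.

The block contains a complete run of type $k$ with probability asymptotic to $k^{-2}$, so $\liminf ES^2\ge1$. On the other hand $S\le\sum_{j\ge k}jG_j$, where $G_j$, the number of type $j$ runs meeting the block, is binomial with parameters $r_n+j-1$ and $q_j$. Minkowski's inequality gives

$$
(ES^2)^{1/2}\le(1+o(1))\sum_{j\ge k}\big((r_n+j)\mathrm e^{-j^2}\big)^{1/2}\to1 .
$$

Hence $\operatorname{Var}S\to1$. By (A.1), $A(x)+S-N_n(x,\infty)$ is the number of indices counted twice, and its second moment is at most $\mathrm e^{-k^2}ES^2\to0$. So C3 holds with

$$
r(x,y)=\mathrm e^{-(x\vee y)}+1 .
$$

*Failure of* (2.2). Take $n=n_k$. With probability $1-O(1/k)$, no run of type $k$ or more meets $\{1,\dots,n\}$. On that event the number of exceedances of $u_n$ equals $\#\{i\le n:\eta_i>k^2\}$. This count is binomial with mean $k+o(1)$, while $nv_n=k+O(1)$. Therefore $e_{n_k}(0)\xrightarrow dN(0,1)$, although $r(0,0)=2$.

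The example also satisfies the additional assumptions of [12, Theorem 2.2]. The coefficients $\alpha(\ell)$ decay faster than any power, and $n/r_n=o((nv_n)^2)$. This gives D2, with the admissible exponents $p=4$, $\theta=10$, $\nu=2$ in the notation of that paper. For $x<y\le k$ put $\pi=\mathrm e^{-k^2}(\mathrm e^{-x}-\mathrm e^{-y})\le v_n(y-x)$. The indicators of $\{u_n+x<\xi_i\le u_n+y\}$ have variance at most $\pi$, and absolute covariance at most $\pi^2\alpha(h-1)$ at lag $h\ge1$. The sum of their absolute covariances over $\{1,\dots,n\}^2$ is thus $O(nv_n(y-x))$, which gives D1 with $\mu=1$.
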